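# Contextual bandits with recurring reward functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a contextual bandit with $K$ actions whose mean reward function lies in a known class $\mathcal F$ with $\log|\mathcal F|\le L$. The function changes at unknown times, which divide $T$ rounds into $S$ segments, but only $n$ distinct functions ever occur. Known methods have regret $\widetilde O(\sqrt{KT(S+nL)})$, so they pay for all $K$ actions after every change. We show that the minimax regret is
$$\widetilde\Theta\Big(\sqrt{T\big(nKL+\min\{KS,\;nS+nK\sqrt{SL}\}\big)}\Big),$$
provided that $T$ and $L$ exceed explicit thresholds. The cost of a change therefore becomes independent of $K$ once there are enough changes. The term $nK\sqrt{SL}$ is the price of learning the recurring functions from segments that are too short to identify them. The upper bound allows any context sequence fixed in advance, and it holds with $d$ in place of $K$ when rewards are linear in $d$ action features.

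## 1 Introduction

A news site picks an article for each visitor and is rewarded if the article is read. What people want to read shifts with the weather, the sports calendar and the political climate. Nobody announces these shifts, but the same few regimes keep returning.

> *Does a regime become cheaper to adapt to after many occurrences, even if no single occurrence lasts long enough to identify it?*

Formally, in round $t$ the learner sees a context $x_t$, plays $a_t\in[K]$, and receives a reward with mean $f^\star_t(x_t,a_t)$. The unknown functions $f_t^\star$ belong to a class $\mathcal F$ with $\log|\mathcal F|\le L$. Their sequence consists of at most $S$ constant segments and contains at most $n$ distinct functions. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_a f_t^\star(x_t,a)-f_t^\star(x_t,a_t)\Big).\tag{1}$$

Algorithms that ignore recurrence achieve $\widetilde O(\sqrt{KSLT})$ for piecewise i.i.d. data (Chen et al., 2019). One can do better by giving SquareCB (Foster and Rakhlin, 2020) a regression algorithm with long-term memory (Bousquet and Warmuth, 2002). This yields
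$$\mathrm{Reg}_T=\widetilde O\big(\sqrt{T(nKL+KS)}\big).\tag{2}$$
Memory has separated $S$ from $L$ in (2), but not from $K$. By contrast, a learner who is told the $n$ functions can run EXP3.S (Auer et al., 2002) on their greedy policies and obtain $\widetilde O(\sqrt{nST})$.

> *What is the right replacement for the product $KS$ in (2) when the $n$ functions have to be learned?*

We show that it is $\min\{KS,\;nS+nK\sqrt{SL}\}$. For constant $n$ and logarithmic $L$, the regret falls from $\sqrt{KST}$ to $\sqrt{ST}+S^{1/4}\sqrt{KT}$, and both terms are necessary.

### 1.1 Related works

Bousquet and Warmuth (2002) showed how to track a small pool of experts under full information. Koolen et al. (2012) explained the method through sleeping experts. Zheng et al. (2019) raised the question for bandits. They observed that the direct adaptation keeps the product $KS$, and they obtained an improvement for sparse losses without contexts.

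The closest work is that of Azizi et al. (2022). For bandits without contexts, they prove regret $\widetilde O((n^4K/S)^{1/3}T+n^{3/2}\sqrt{ST})$. They need only the best arms to recur, which is weaker than our assumption. However, applying their result to contextual bandits means treating every policy as an arm, which costs a power of $|\mathcal F|$. Hong et al. (2020) treat recurring contextual models but start from models or priors learned offline. Work on shared representations in linear bandits (Hu et al., 2021; Duong et al., 2026) also seeks a small cost per task, with the task identities known.

Our techniques have several antecedents.

- Moments within short tasks are used to recover shared structure in mixed linear regression (Kong et al., 2020) and in episodic latent bandits (Kwon et al., 2022).
- Exploration in random bursts of many lengths comes from Auer et al. (2019) and Chen et al. (2019).
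- Gap-weighted optimal designs appear in Zhu et al. (2022), building on Kiefer and Wolfowitz (1960).
- Estimation by pairwise tests is classical (Birgé, 2006). Our trimming step follows Dunagan and Vempala (2004), and one of our tests controls tails in the manner of Catoni (2012).

To our knowledge, no earlier result improves polynomially on (2) for general $\mathcal F$, and no earlier lower bound for this problem contains the term $nK\sqrt{SL}$.

## 2 Notation and problem definition

Let $[m]=\{1,\dots,m\}$. The notation $\widetilde O$ hides absolute constants and powers of $\log T$. For a distribution $p$ on $[K]$ and $u,v\in\mathbb R^K$, write
$$p\cdot v=\sum_ap(a)v(a),\qquad \langle u,v\rangle_p=\sum_ap(a)u(a)v(a).$$
The norm $\|\cdot\|_p$ and the distance $\mathrm{dist}_p$ are those of this inner product.

The functions in $\mathcal F$ take values in $[0,1]$. The contexts $x_t$ and the functions $f_t^\star\in\mathcal F$ are arbitrary but fixed before play. Random contexts that do not depend on the learner are covered by conditioning. Reward vectors lie in $[0,1]^K$, are independent across rounds, and have means $f_t^\star(x_t,\cdot)$. The learner observes only the reward $y_t$ of its action. It knows $\mathcal F,n,S,T$. We assume $n\le S\le T$, $T\ge2$ and $L\ge1$.

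Let $V_t=\mathrm{span}\{f(x_t,\cdot):f\in\mathcal F\}\subseteq\mathbb R^K$, and let $d\ge1$ be a known bound on $\dim V_t$. One can always take $d=K$. If every $f(x,\cdot)$ is linear in known action features, one can take $d$ to be their dimension. Define
$$C=ndL+\min\{dS,\;nS+nd\sqrt{SL}\}.\tag{3}$$

We write tuples in $\mathcal F^n$ as $\mathbf h=(h_1,\dots,h_n)$. The *true tuple* $\mathbf f$ lists the functions that occur, with repetitions if necessary.

## 3 Near-optimal Regret with Recurring Reward Functions

### 3.1 Special case: changes on a known grid

We first explain the idea informally when all segments have the same known length. The proofs do not rely on this subsection.

A regression algorithm with memory produces predictions $\hat f_t\in V_t$. Its errors $e_t=f_t^\star(x_t,\cdot)-\hat f_t$ have total squared size $\widetilde O(S+nL)$. The usual conversion to regret multiplies this quantity by $d$, because the error may point in any direction. In fact $e_t$ lies in the subspace $W_t(\mathbf f)$ of dimension at most $n$, where
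$$W_t(\mathbf h)=\mathrm{span}\{h_b(x_t,\cdot)-\hat f_t:\ b\in[n]\}.$$
If we can guess this subspace, we pay a factor of about $n$ for the error inside our guess, and a factor $d$ only for the error outside it.

To gain anything, the squared error outside the guess must be much less than a constant per segment. No single segment can resolve such an error. Averaging residuals across segments also fails, since their signs may cancel.

We therefore multiply pairs of residuals from the same segment. This gives a test in which one tuple challenges another. A challenge against the true tuple has mean zero. A challenge by the true tuple has mean close to the squared error outside the opponent's subspace. When that error is small, both have variance $O(n)$. Multiplicative weights over $\mathcal F^n$ with step size $\eta$ should then leave a total error of about $nL/\eta+\eta nS$. This is of order $n\sqrt{SL}$ for the best $\eta$.

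### 3.2 Extension to unknown change points

We now give the full algorithm. Its parameters are
$$\varepsilon=\sqrt{C/T}+\big(\min\{n,d\}\,dS^2/T^2\big)^{1/3},\qquad \gamma=\min\{1,\ nS/(\varepsilon T)\},$$
$$\theta=128\log T,\qquad \eta=\min\{\sqrt{L/S},\ 2^{-13}/\theta\},\qquad k=8n\lceil7\log T\rceil .$$

**Time scales.** Let $\tau$ be the largest power of two not exceeding $T/S$, and let $J=1+\log_2\tau$. For each *level* $j\in\{0,\dots,J-1\}$, cut time into consecutive *intervals* of length $\tau2^{-j}$, and set $\varepsilon_j=2^j\varepsilon$.

Each round draws a *mode* $m_t$ uniformly from $\{\star,0,\dots,J-1\}$. Mode $\star$ supplies data for regression, and mode $j$ supplies data for the tests of level $j$. For a level-$j$ interval $I$, let $I'=\{t\in I:m_t=j\}$.

**Regression.** Each $f\in\mathcal F$ has an *awake* weight, initially $0$, and an *asleep* weight, initially $1/|\mathcal F|$. At the start of each round, the two weights simultaneously pass a fraction $1/(T+1)$ of their mass to each other. The prediction $\hat f_t$ is the average of the vectors $f(x_t,\cdot)$ under the normalized awake weights. After the round, the awake weight of $f$ is multiplied by $\exp(\xi_t(f)/2)$, where
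$$\xi_t(f)=\mathbb 1\{m_t=\star\}\big[(y_t-\hat f_t(a_t))^2-(y_t-f(x_t,a_t))^2\big].$$
The predicted gaps are $\Delta_t(a)=\max_{a'}\hat f_t(a')-\hat f_t(a)$.

**Exploration.** For each $0\le i\le j<J$ we keep a distribution $w_{j,i}$ on $\mathcal F^n$, initially uniform. In round $t$ we compute three objects, using Lemmas 3 and 4 of Appendix A.

1. The distribution $p_{t,j}$ is given by Lemma 3(a) for $(V_t,\Delta_t,\varepsilon_j)$. It explores all of $V_t$.
2. The subspace $U_{t,j,i}$, of dimension at most $k$, is given by Lemma 4. We apply that lemma to $W_t(\mathbf h)$ with $\mathbf h\sim w_{j,i}$, in the inner product of $p_{t,j}$.
3. The distribution $p_{t,j,i}$ is given by Lemma 3(b) for $p_{t,j}$ and $U_{t,j,i}$. It explores this subspace more heavily.

The default action distribution $q_t$ is
$$\sum_{j<J}2^{-j}\Big(\frac14p_{t,j}+\frac1{4J}\sum_{i\le j}p_{t,j,i}\Big),\tag{4}$$
with the remaining mass placed on an action that has $\Delta_t(a)=0$.

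**Probes.** At the start of a level-$j$ interval $I$, draw an index $i_I$. It equals $i\in\{0,\dots,j\}$ with probability $2^{-i-1}$ and is empty otherwise. If $i_I=i$, each round of $I'$ independently becomes a *probe* with probability $2^{i-j}$. If $i_I$ is empty, $I'$ has no probes. A probe plays from $p_{t,j}$, and every other round plays from $q_t$.

**Tests.** Suppose that $I$ ends with $i_I=i$. Every tuple $\mathbf g$ then challenges every tuple $\mathbf h$ and receives a score $A(\mathbf g,\mathbf h)\in[-\frac14,\frac14]$.

For $t\in I'$, let $u_{t,b}$ be the component of $g_b(x_t,\cdot)-\hat f_t$ that is $p_{t,j}$-orthogonal to $W_t(\mathbf h)$. Write $u_t(a)=(u_{t,b}(a))_{b\in[n]}$ and $\zeta_t=y_t-\hat f_t(a_t)$.

If $i=j$, we use the *correlation test*. Let $G_t=\sum_ap_{t,j}(a)u_t(a)u_t(a)^\top$. Start with $I''=I'$ and maintain $G=\mathrm{Id}/T+\sum_{t\in I''}G_t$. While some $t\in I''$ has $G_t\not\preceq\gamma G$, remove the first such $t$. Then set
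$$Y_t=G^{-1/2}u_t(a_t)\zeta_t,\qquad \Xi=\sum_{s,t\in I'',\,s\ne t}Y_s^\top Y_t .$$
The score is $\eta\Xi$, clipped to $[-\frac14,\frac14]$.

If $i<j$, we use the *alarm test*. Set
$$X_{t,b}=\tfrac1{16}\mathbb 1\{t\text{ is a probe}\}\,u_{t,b}(a_t)\zeta_t,\qquad \sigma_b=2^{i-j}\sum_{t\in I'}\|u_{t,b}\|_{p_{t,j}}^2.$$
The score is $\frac14$ if some $b\in[n]$ satisfies
$$\sum_{t\in I'}(X_{t,b}-X_{t,b}^2)\ge\sigma_b/256+\log(nT),$$
and it is $0$ otherwise.

The correlation test detects small errors but is noisy, so each level runs it on only $O(S)$ intervals in expectation. This could miss large errors in short segments. The alarm test catches those, and it can run more often because it rarely fires against the true tuple.

**Algorithm 1.** In each round $t=1,\dots,T$:

1. Draw $i_I$ for every interval $I$ that starts at $t$.
2. Observe $x_t$. Compute $\hat f_t$ and the exploration distributions.
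3. Draw $m_t$, decide whether $t$ is a probe, play $a_t$, and observe $y_t$.
4. Update the regression weights.
5. For every level-$j$ interval $I$ that ends at $t$ and has a nonempty index $i_I=i$, update $w=w_{j,i}$ by
$$w(\mathbf g)\leftarrow w(\mathbf g)\Big(1+\sum_{\mathbf h}w(\mathbf h)\big[A(\mathbf g,\mathbf h)-A(\mathbf h,\mathbf g)\big]\Big).\tag{5}$$

By antisymmetry, $w$ remains a probability distribution after (5). Appendix B proves the following guarantee.

**Theorem 1.** *Algorithm 1 satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(\sqrt{CT}+\big(\min\{n,d\}\,dS^2T\big)^{1/3}\Big).$$
*In particular, $\mathrm{Reg}_T=\widetilde O(\sqrt{CT})$ whenever $T\ge d^2S/\min\{n,d\}$.*

The theorem is also useful for shorter horizons. Take $d=K$, constant $n$, logarithmic $L$ and $S\ge K^2$. Up to logarithms, the regret is sublinear once the average segment is longer than $\sqrt K$. The bound (2) needs segments longer than $K$.

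## 4 A Matching Lower Bound

One might expect the search cost $nKL$ and the switching cost $nS$ simply to add. The next theorem shows that the cross term in (3) is also needed.

In the hard instance, each segment raises or lowers the rewards along one of a few hidden policies, with a random sign. The policies form a code in which no action sequence follows many of them closely. A segment thus provides few samples of any hidden policy, and the random sign cancels their first-order information.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $K\ge2$, $2\le n\le S$, $L\ge5\log(KS)$ and $T\ge60K(S\log(KS)+nL)$. Define $C$ by (3) with $d=K$. Then there are a class $\mathcal F$ with $\log|\mathcal F|\le L$ and a context sequence such that every learner has*
$$\mathrm{Reg}_T\ge c\sqrt{CT/\log(KS)}$$
*for some sequence with at most $S$ segments and at most $n$ distinct functions.*

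The proof is in Appendix D. If also $T\ge K^2S/\min\{n,K\}$, the two theorems determine the minimax regret in all five parameters, up to logarithmic factors.

## 5 Conclusions and Future Directions

We have determined how much recurrence helps in realizable contextual bandits over long horizons. It replaces the product $KS$ by $\min\{KS,\,nS+nK\sqrt{SL}\}$.

Several questions remain. We do not know whether the $T^{1/3}$ term is necessary for short horizons. Our algorithm enumerates pairs of tuples, so it is not computationally efficient. It also needs $n$ and $S$. Zhang (2026) removed the need to know $S$ for ordinary switching bandits with an oblivious adversary, and a similar result may hold here. Finally, our proof uses the recurrence of whole reward functions. The contextual problem in which only the optimal policies recur is still open.

## Appendix A. Auxiliary Lemmas

We use two elementary inequalities:
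$$\log(1+x)\ge x-x^2\quad(x\ge-\tfrac12),\qquad \exp(x-x^2)\le1+x+x^2\quad(x\in\mathbb R).\tag{6}$$
The second follows from the first when $x\ge-\frac12$. For $x<-\frac12$, its left side is at most $\exp(-3/4)$ and its right side is at least $3/4$.

The first lemma supplies the exploration distributions. Part (a) is a gap-weighted Kiefer–Wolfowitz design. Part (b) charges the full dimension only for the distance to a given subspace.

**Lemma 3.** *Let $V\subseteq\mathbb R^K$ be a subspace of dimension at most $d$. Let $\Delta\in\mathbb R^K$ have minimum entry $0$, and let $\varepsilon>0$.*

*(a) There is a distribution $p$ with $p\cdot\Delta\le\varepsilon$ such that $\|\cdot\|_p$ is a norm on $V$ and, for all $v\in V$ and $a\in[K]$,*
$$v(a)-\Delta(a)\le\varepsilon+\frac{d\|v\|_p^2}{4\varepsilon}.$$

*(b) This $p$ has the following further property. For every subspace $U\subseteq V$ of dimension at most $k$, where $k\ge1$, there is a distribution $p'$ with $p'\cdot\Delta\le\varepsilon$ such that, for all $v\in V$ and $a\in[K]$,*
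$$v(a)-\Delta(a)\le\varepsilon+\frac{k\|v\|_{p'}^2+d\,\mathrm{dist}_p(v,U)^2}{2\varepsilon}.$$

*Proof.* Let $s(a)=\varepsilon/(\varepsilon+\Delta(a))$. For a distribution $\nu$ on $[K]$, let $\bar\nu$ put mass $\nu(a)s(a)$ on each $a$ and the remainder on a zero of $\Delta$. Then $\bar\nu\cdot\Delta\le\varepsilon$. By the AM–GM inequality,
$$s(a)v(a)^2\le X\quad\Longrightarrow\quad v(a)\le\varepsilon+\Delta(a)+X/(4\varepsilon).\tag{7}$$

Given a positive semidefinite quadratic form $B$ on $V$, choose $\nu$ to maximize the determinant of the form
$$M(v)=B(v)+k\sum_a\nu(a)s(a)v(a)^2.$$
The maximum is positive, as the uniform distribution shows. Let $\lambda(a)=s(a)\max\{v(a)^2:M(v)\le1\}$. The derivative of $\log\det M$ in $\nu(a)$ is $k\lambda(a)$, so optimality gives $\max_a\lambda(a)\le\nu\cdot\lambda$. Hence
$$s(a)v(a)^2\le(\nu\cdot\lambda)\big(B(v)+k\|v\|^2_{\bar\nu}\big).\tag{8}$$
For any $M$-orthonormal basis $(v_r)$ we have $\lambda(a)=s(a)\sum_rv_r(a)^2$. Each basis vector contributes at most $1/k$ to $\nu\cdot\lambda$.

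For (a), take $B=0$, $k=d$ and $p=\bar\nu$. Then $\nu\cdot\lambda\le1$, so $s(a)v(a)^2\le d\|v\|_p^2$. This shows that $\|\cdot\|_p$ is a norm, and (7) gives the bound.

For (b), take $B(v)=d\,\mathrm{dist}_p(v,U)^2$ and $p'=\bar\nu$. Choose the basis so that it starts with a basis of the $p$-orthogonal complement $U^\perp$. On $U^\perp$ we have $M(v)\ge d\|v\|_p^2\ge s(a)v(a)^2$. These basis vectors therefore contribute at most $1$ in total to each $\lambda(a)$. At most $k$ vectors remain, so $\nu\cdot\lambda\le2$. Now apply (8) and (7). ∎

The next lemma merges a distribution over subspaces into one subspace. The result approximates a vector well whenever a quarter of the distribution does.

**Lemma 4.** *Let $W$ be a random subspace, of dimension at most $n$, of a finite-dimensional inner product space. There is a subspace $U$ of dimension at most $8n\lceil7\log T\rceil$ such that, for every vector $v$ and every event $B$ with $\mathbb P(B)\ge\frac14$,*
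$$\mathrm{dist}(v,U)^2\le\|v\|^2/T+8\,\mathbb E\big[\mathbb 1_B\,\mathrm{dist}(v,W)^2\big].$$

*Proof.* Start with $U_0=\{0\}$. Let $R_r$ be the orthogonal projection onto $U_r^\perp$. Let $P_r$ be the expectation of the orthogonal projection onto $R_rW$. Form $U_{r+1}$ by adding to $U_r$ the eigenvectors of $P_r$ with eigenvalue above $\frac18$. They lie in $U_r^\perp$. There are at most $8n$ of them because $\operatorname{tr}P_r\le n$.

Write $v_r=R_rv$ and $\delta=\mathbb E[\mathbb 1_B\mathrm{dist}(v,W)^2]$. Since $\mathrm{dist}(v_r,R_rW)\le\mathrm{dist}(v,W)$ and $P_r\preceq\mathrm{Id}$,
$$\tfrac14\|v_r\|^2-\delta\le\langle v_r,P_rv_r\rangle\le\big(\|v_r\|^2-\|v_{r+1}\|^2\big)+\tfrac18\|v_{r+1}\|^2.$$
Thus $\|v_{r+1}\|^2\le\frac67\|v_r\|^2+\frac87\delta$. Take $U=U_r$ with $r=\lceil7\log T\rceil$. ∎

**Lemma 5.** *The correlation test removes at most $D=3n\log T/\gamma$ rounds.*

*Proof.* Each $u_{t,b}$ has norm at most $1$, so $\operatorname{tr}G_t\le n$. Hence $\det G\le(T+1/T)^n$ initially, and $\det G\ge T^{-n}$ throughout. When $t$ is removed, $G^{-1/2}G_tG^{-1/2}$ has an eigenvalue above $\gamma$. The determinant is therefore multiplied by at most $1-\gamma$. So there are at most $n\log(1+T^2)/\gamma\le D$ removals. ∎

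## Appendix B. Proof of Theorem 1

We state the main lemmas and derive the theorem from them. Their proofs are in Appendix C.

Give each pair (round, mode) its own probe coin, action seed and reward vector. Round $t$ uses those of the pair $(t,m_t)$. Take these variables, the modes and the indices $i_I$ to be mutually independent. This does not change the law of the interaction.

The *state* at round $t$ consists of all weights at the start of that round. It determines $\hat f_t$, the error $e_t=f_t^\star(x_t,\cdot)-\hat f_t$, and all the distributions and subspaces. It is independent of $m_t$.

**Lemma 6.** *Let $I$ be a level-$j$ interval. Let $\mathcal H_I$ be generated by all the variables above up to the end of $I$, except $i_I$ and those of the pairs $(t,j)$ with $t\in I$. Then $I'$ and the states at all rounds of $I$ are $\mathcal H_I$-measurable. The index $i_I$ is independent of $\mathcal H_I$. Given $\mathcal H_I$ and $i_I$, the rounds of $I'$ are independent.*

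Partition each segment into the maximal intervals, of any level, that it contains. Call these intervals *pieces*. There are at most $T/\tau\le2S$ pieces of level $0$. Each segment has at most two pieces of every other level, so there are at most $2SJ$ pieces in total. The pieces are deterministic, and $f_t^\star$ is constant on each one.

**Lemma 7.** *For any collection $\mathcal C$ of pieces, which may depend on the entire interaction,*
$$\mathbb E\sum_{I\in\mathcal C}\sum_{t\in I}\|e_t\|_{q_t}^2=\widetilde O\big(nL+\mathbb E|\mathcal C|\big).$$
*In particular, $\mathcal E:=\mathbb E\sum_{t\le T}\|e_t\|_{q_t}^2=\widetilde O(S+nL)$.*

Let $a_t^\star$ be an optimal action in round $t$, and define
$$r_t=\max\{0,\ e_t(a_t^\star)-\Delta_t(a_t^\star)\}\in[0,1].$$
The next lemma reduces the regret to these quantities and bounds them in two ways.

**Lemma 8.** *We have $\mathrm{Reg}_T\le\mathbb E\sum_tr_t+\frac32J\varepsilon T+3\sqrt{T\mathcal E}$. Moreover, for all $t$ and all $0\le i\le j<J$,*
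$$r_t\le\varepsilon_j+\frac d\varepsilon\|e_t\|_{q_t}^2,\tag{9}$$
$$r_t\le\varepsilon_j+\frac{2kJ}\varepsilon\|e_t\|_{q_t}^2+\frac{d\,2^{-j}}{2\varepsilon}\mathrm{dist}_{p_{t,j}}(e_t,U_{t,j,i})^2.\tag{10}$$

We next measure how well each distribution $w_{j,i}$ fits a level-$j$ piece $I$. These distributions stay constant during $I$. Let
$$z_t(\mathbf h)=\mathrm{dist}_{p_{t,j}}(e_t,W_t(\mathbf h)).$$
For $i<j$, put $I_i(\mathbf h)=I'$. Let $I_j(\mathbf h)$ be the set $I''$ that the correlation test would keep when $\mathbf f$ challenges $\mathbf h$. Define
$$Z_i(\mathbf h)=2^{-j}\sum_{t\in I_i(\mathbf h)}z_t(\mathbf h)^2.$$

Say that index $i$ *fails* on $I$ if $w_{j,i}\{\mathbf h:Z_i(\mathbf h)>\theta2^{-i}\}>\frac12$. Define the *charges*
$$c_i(I)=\theta2^{-i}\,\mathbb 1\{i\text{ fails on }I\}\quad(i<j),\qquad c_j(I)=2\,\mathbb E_{\mathbf h\sim w_{j,j}}\min\{Z_j(\mathbf h),\theta2^{-j}\}.$$
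These are $\mathcal H_I$-measurable. For every $i\le j$, failure implies $c_i(I)\ge\theta2^{-i}$. Let $c(I)=\sum_{i\le j}c_i(I)$.

Charges make the weight of the true tuple grow, which limits their sum.

**Lemma 9.** *Summing over all pieces, $\mathbb E\sum_Ic(I)=\widetilde O(nL+n\sqrt{SL}+\gamma\mathcal E)$.*

Call a piece *hard* if index $0$ fails on it. On all other pieces, the charges control the regret.

**Lemma 10.** *Every piece $I$ that is not hard satisfies*
$$\sum_{t\in I'}r_t\le4D+\varepsilon\tau+\frac{2kJ}\varepsilon\sum_{t\in I}\|e_t\|_{q_t}^2+\frac d\varepsilon\Big(\frac{|I|}T+8c(I)\Big).$$

*Proof of Theorem 1.* The claimed bound is $\widetilde O(\varepsilon T)$, so we may assume $\varepsilon<1$. Note that $S+nL\le C\le\varepsilon^2T$. By Lemmas 7 and 8, it suffices to show $\mathbb E\sum_tr_t=\widetilde O(\varepsilon T)$.

First suppose that $dS\le nS+nd\sqrt{SL}$, so that $C=d(S+nL)$. Apply (9) on each piece, with $j$ equal to its level. Since $|I|\varepsilon_j=\varepsilon\tau$,
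$$\mathbb E\sum_tr_t\le2SJ\varepsilon\tau+d\mathcal E/\varepsilon=\widetilde O(\varepsilon T+C/\varepsilon)=\widetilde O(\varepsilon T).$$

Otherwise $n<d$ and $S>n^2L$, and hence $\mathcal E=\widetilde O(S)$. Also $nS\le C\le\varepsilon T$, so $\gamma=nS/(\varepsilon T)$. Since $r_t$ is independent of $m_t$,
$$\mathbb E\sum_tr_t=(J+1)\,\mathbb E\sum_I\sum_{t\in I'}r_t.$$
A hard piece has $c(I)\ge1$, so there are at most $\sum_Ic(I)$ hard pieces. Bound their contribution by (9) and Lemma 7. Bound the other pieces by Lemma 10. Lemma 9 then gives
$$\mathbb E\sum_tr_t=\widetilde O\Big(\frac{nS}\gamma+\varepsilon T+\frac{nS}\varepsilon+\frac d\varepsilon\big(nL+n\sqrt{SL}+\gamma S\big)\Big)=\widetilde O\Big(\varepsilon T+\frac C\varepsilon+\frac{ndS^2}{\varepsilon^2T}\Big).$$
This is $\widetilde O(\varepsilon T)$ because $\varepsilon^3\ge ndS^2/T^2$.

Finally, let $m=\min\{n,d\}$. If $T\ge d^2S/m$, then $(mdS^2T)^{1/3}\le\sqrt{mST}\le\sqrt{CT}$. ∎

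## Appendix C. Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma 6

The excluded variables affect the actions and rewards in the rounds of $I'$. The regression weights and the tests of other levels ignore those rounds. The only update that reads the excluded variables is the level-$j$ update after $I$ ends. Contexts and reward functions are fixed in advance. Induction over the rounds of $I$ therefore shows that the states are $\mathcal H_I$-measurable. The modes, and hence $I'$, are $\mathcal H_I$-measurable by definition. The remaining claims follow from the independence of the excluded variables. ∎

### C.2 Proof of Lemma 7

For $y\in[0,1]$, the function $v\mapsto\exp(-(y-v)^2/2)$ is concave on $[0,1]$. By Jensen's inequality, the total regression weight never increases.

Consider a two-state chain that starts asleep and flips with probability $1/(T+1)$ in each round. Let $\pi$ be the law of its set of awake rounds. If $R\subseteq[T]$ is a union of $\ell$ pieces, then
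$$\log(1/\pi(R))\le1+2\ell\log(T+1).$$
The final total weight of $f$ is $|\mathcal F|^{-1}\sum_R\pi(R)\exp(\frac12\sum_{t\in R}\xi_t(f))$, and it is at most $1$. So for every $f$ and $R$,
$$\sum_{t\in R}\xi_t(f)\le2L+2\log(1/\pi(R)).\tag{11}$$

If $f_t^\star=f$ and $m_t=\star$, then $\xi_t(f)=e_t(a_t)^2+2e_t(a_t)(y_t-f(x_t,a_t))$. Given the past, the mode and the action, Hoeffding's lemma bounds the mean of $\exp(-\xi_t(f))$ by
$$\exp(-e_t(a_t)^2/2)\le1-e_t(a_t)^2/3.$$
Averaging over the mode and the action gives
$$\mathbb E[\exp(-\xi_t(f))\mid\text{past}]\le\exp\big(-\|e_t\|_{q_t}^2/(3J+3)\big).$$
Consequently,
$$\Gamma_f=\sum_{R\subseteq\{t:f_t^\star=f\}}\pi(R)\exp\sum_{t\in R}\Big(\frac{\|e_t\|_{q_t}^2}{3J+3}-\xi_t(f)\Big)$$
has mean at most $1$, and so $\mathbb E\log\Gamma_f\le0$.

Let $R_f$ be the union of the $\ell_f$ pieces of $\mathcal C$ on which $f_t^\star=f$. Keep only the term $R=R_f$ in $\Gamma_f$ and use (11). This gives
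$$\frac1{3J+3}\sum_{t\in R_f}\|e_t\|_{q_t}^2\le2L+3+6\ell_f\log(T+1)+\log\Gamma_f.$$
Sum over the at most $n$ functions that occur, and take expectations. ∎

### C.3 Proof of Lemma 8

The regret of round $t$ equals
$$e_t(a_t^\star)-\Delta_t(a_t^\star)+\Delta_t(a_t)-e_t(a_t)\le r_t+(\Delta_t+|e_t|)(a_t).$$
By Lemma 6, given the state, round $t$ is a level-$j$ probe with probability
$$\frac1{J+1}\sum_{i\le j}2^{-i-1}2^{i-j}\le2^{-j-1}.$$
The law of $a_t$ given the state is therefore at most $q_t+\frac12\sum_j2^{-j}p_{t,j}\le3q_t$ pointwise, by (4). Also $q_t\cdot\Delta_t\le J\varepsilon/2$ and $q_t\cdot|e_t|\le\|e_t\|_{q_t}$. Summing and applying Cauchy–Schwarz proves the first claim.

By (4), $p_{t,j}\le4\cdot2^jq_t$ and $p_{t,j,i}\le4J\,2^jq_t$. Lemma 3, applied with $\varepsilon_j$ and $v=e_t$, now gives (9) and (10). ∎

### C.4 Proof of Lemma 9

Fix $i\le j$ and write $w=w_{j,i}$. Over the whole run, $\log w(\mathbf f)$ increases by at most $nL$.

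Define $\phi(x)=\bar x-2\bar x^2$, where $\bar x$ is $x$ clipped to $[-\frac14,\frac14]$. The function $\phi$ is nondecreasing and $2$-Lipschitz. For all $x$, it satisfies $\phi(x)\ge-\frac38$ and $\phi(x)\ge x-2x^2$. By Jensen's inequality and (6), an update (5) increases $\log w(\mathbf f)$ by at least
$$\mathbb E_{\mathbf h\sim w}\big[\phi(A(\mathbf f,\mathbf h))+\phi(-A(\mathbf h,\mathbf f))\big].\tag{12}$$

Consider any level-$j$ interval $I\subseteq[T]$, which may contain changes. Condition on $\mathcal H_I$ and on $i_I=i$. By Lemma 6, the vectors $u_{t,b}$ and the set $I''$ are then fixed, and the rounds of $I'$ are independent. On a probe,
$$\mathbb E[u_{t,b}(a_t)\zeta_t]=\langle u_{t,b},e_t\rangle_{p_{t,j}},\qquad|\zeta_t|\le1.$$
We use two consequences.

- **(F1)** In a challenge against $\mathbf f$, all these means vanish, because $e_t\in W_t(\mathbf f)$.
- **(F2)** Suppose that $\mathbf f$ challenges $\mathbf h$ and that $f_t^\star$ is the $b$-th entry of $\mathbf f$. Then $u_{t,b}$ is the component of $e_t$ orthogonal to $W_t(\mathbf h)$. Its squared norm and its inner product with $e_t$ both equal $z_t(\mathbf h)^2$.

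**Alarm test ($i<j$).** In any challenge, $\sum_t\mathbb EX_{t,b}^2\le\sigma_b/256$. In a challenge against $\mathbf f$, (F1) and (6) give
$$\mathbb E\exp\sum_t(X_{t,b}-X_{t,b}^2)\le\exp(\sigma_b/256).$$
By Markov's inequality and a union bound over $b$, the test fires with probability at most $1/T$. The second term of (12) thus has mean at least $-1/T$. The first term is always nonnegative.

Now suppose that $I$ is a piece and that $Z_i(\mathbf h)>\theta2^{-i}$. Let $\mathbf f$ challenge $\mathbf h$, and take $b$ as in (F2). Then $\sigma_b=2^iZ_i(\mathbf h)>\theta$ and $\mathbb E\sum_tX_{t,b}=\sigma_b/16$. By Chebyshev's and Markov's inequalities, with probability at least $\frac12$ we have both
$$\sum_tX_{t,b}\ge\frac{\sigma_b}{16}-\frac{\sqrt{\sigma_b}}8\qquad\text{and}\qquad\sum_tX_{t,b}^2\le\frac{\sigma_b}{64}.$$
Since $\sigma_b\ge\max\{64,\ 64\log(nT)\}$, this implies
$$\sum_t(X_{t,b}-X_{t,b}^2)-\sigma_b/256\ge7\sigma_b/256\ge\log(nT).$$
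The test then fires and contributes $\phi(\frac14)=\frac18$.

If $i$ fails on $I$, the first term of (12) therefore has mean at least $1/32$. Multiply by $\mathbb P(i_I=i)=2^{-i-1}$ and sum over the at most $T$ intervals. The expected number of level-$j$ pieces on which $i$ fails is at most $64\cdot2^i(nL+1)$. Hence, summing over level-$j$ pieces,
$$\mathbb E\sum_Ic_i(I)\le64\theta(nL+1).\tag{13}$$

**Correlation test ($i=j$).** Sums over $t$ range over $I''$ unless stated otherwise. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $Y_t$. Put $\mu=\sum_t\mu_t$ and $\kappa=\sum_t\|\mu_t\|^2$, with Euclidean norms. We have $\mathbb EY_tY_t^\top\preceq G^{-1/2}G_tG^{-1/2}$, and these matrices sum to at most $\mathrm{Id}$. Thus $\sum_t\Sigma_t\preceq\mathrm{Id}$ and $\kappa\le n$.

Expanding $\Xi$ around the means gives a linear part and a quadratic part, which are uncorrelated. Therefore $\mathbb E\Xi=\|\mu\|^2-\kappa$ and
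$$\operatorname{Var}\Xi=4\sum_t(\mu-\mu_t)^\top\Sigma_t(\mu-\mu_t)+2\sum_{s\ne t}\operatorname{tr}(\Sigma_s\Sigma_t)\le8\|\mu\|^2+8\kappa+2n\le8\|\mu\|^2+10n.$$

In a challenge against $\mathbf f$, (F1) gives $\mu=0$ and $\kappa=0$. The second term of (12) then has mean at least $-20\eta^2n$.

Now let $\mathbf f$ challenge $\mathbf h$. Write $\eta\Xi=M-\eta\kappa+N$, where $M=\eta\|\mu\|^2$. The variable $N$ is centered and has variance at most $8\eta M+10\eta^2n$. Recall that $\eta\le2^{-13}$.

- If $M\le\frac18$, then $\mathbb E\phi(M+N)\ge M-2M^2-2\operatorname{Var}N\ge M/2-20\eta^2n$.
- If $M>\frac18$, Chebyshev's inequality gives $\mathbb P(N<-M/2)\le256\eta+2560\eta^2n$. Outside this event, $\phi(M+N)\ge\phi(\frac1{16})=\frac7{128}$. Since $\phi\ge-\frac38$, we get $\mathbb E\phi(M+N)\ge\frac1{32}-1280\eta^2n$.

Using the Lipschitz property and $\eta\theta\le\frac18$, both cases give
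$$\mathbb E\phi(A(\mathbf f,\mathbf h))\ge\tfrac\eta4\min\{\|\mu\|^2,\theta\}-2\eta\kappa-1280\eta^2n.\tag{14}$$

We next bound $\kappa$. For a unit vector $\omega\in\mathbb R^n$, the function $a\mapsto\omega^\top G^{-1/2}u_t(a)$ is orthogonal to $W_t(\mathbf h)$. Its squared norm is at most $\gamma$, because $G_t\preceq\gamma G$. Its inner product with $e_t$ is $\omega^\top\mu_t$. Hence $\|\mu_t\|^2\le\gamma z_t(\mathbf h)^2$, and
$$\kappa\le\gamma\sum_{t\in I}\|e_t\|_{p_{t,j}}^2\le4\gamma2^j\sum_{t\in I}\|e_t\|_{q_t}^2.\tag{15}$$

If $I$ is a piece, take $b$ as in (F2) and let $\mathbf 1_b$ be the $b$-th coordinate vector. Then $\mu_t=G^{-1/2}G_t\mathbf 1_b$, so $\mu=G^{-1/2}(G-\mathrm{Id}/T)\mathbf 1_b$. It follows that
$$\|\mu\|^2\ge G_{bb}-2/T=2^jZ_j(\mathbf h)-1/T.\tag{16}$$
If $I$ is not a piece, we use only $\|\mu\|^2\ge0$.

Insert (14)–(16) into (12) and multiply by $\mathbb P(i_I=j)=2^{-j-1}$. There are at most $\min\{T,2^{j+1}S\}$ level-$j$ intervals inside $[T]$. Summing over them gives
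$$nL\ge\frac\eta{16}\,\mathbb E\sum_Ic_j(I)-\frac\eta8-4\eta\gamma\mathcal E-1300\eta^2nS,$$
where the sum is over level-$j$ pieces. By the choice of $\eta$,
$$\mathbb E\sum_Ic_j(I)=\widetilde O(nL+n\sqrt{SL}+\gamma\mathcal E).$$
Adding this bound and (13) over the at most $J^2$ pairs $(j,i)$ proves the lemma. ∎

### C.5 Proof of Lemma 10

Let $I$ have level $j$. If no index fails, set $i=j$. Otherwise let $i+1$ be the smallest failing index. Since $I$ is not hard, $i\ge0$. In both cases $i$ does not fail, so
$$B=\{\mathbf h:Z_i(\mathbf h)\le\theta2^{-i}\}$$
has $w_{j,i}$-mass at least $\frac12$. Moreover,
$$\mathbb E_{w_{j,i}}[\mathbb 1_BZ_i]\le2c(I).\tag{17}$$
In the first case, the left side is at most $c_j(I)/2$. In the second, it is at most $\theta2^{-i}\le2c_{i+1}(I)$.

Call $t\in I'$ *exceptional* if $w_{j,i}\{\mathbf h:t\notin I_i(\mathbf h)\}>\frac14$. By Lemma 5, there are at most $4D$ exceptional rounds, and each has $r_t\le1$.

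For any other $t\in I'$, the set $\{\mathbf h\in B:t\in I_i(\mathbf h)\}$ has mass at least $\frac14$. Apply Lemma 4 to this set and to $e_t$, whose norm is at most $1$. Summing over these rounds gives
$$2^{-j}\sum_t\mathrm{dist}_{p_{t,j}}(e_t,U_{t,j,i})^2\le\frac{|I|}T+8\,\mathbb E_{w_{j,i}}[\mathbb 1_BZ_i].$$
Combine this with (17), (10) and $|I|\varepsilon_j=\varepsilon\tau$. ∎

## Appendix D. Proof of Theorem 2

We have
$$C\le nKL+\min\{n,K\}S+K\min\{S,n\sqrt{SL}\}.$$
It suffices to give a random instance for each of the three terms. All rewards are Bernoulli. Unused rounds keep the last reward function and receive a context on which every function equals $\frac12$.

The first two cases use the standard bandit lower bound (Auer et al., 2002, Theorem 5.1 and its proof). For $h\ge m\ge2$, there is $\beta\in(0,\frac14]$ with the following property. If one uniformly random arm among $m$ has mean $\frac12+\beta$ and the others have mean $\frac12$, then every learner has expected regret $\Omega(\sqrt{mh})$ in $h$ rounds. These bounds add over independent copies, because a learner could simulate the earlier copies itself.

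**Case 1: the term $nKL$.** Use $\ell=\lfloor L/\log K\rfloor$ contexts, and let a function choose one good arm for each context, as in Agarwal et al. (2012). The class has $K^\ell\le\exp(L)$ members. Draw $n$ functions independently and use each for one segment. Within a segment, present each context for $\lfloor T/(n\ell)\rfloor\ge K$ consecutive rounds. The regret is $\Omega(\sqrt{n\ell KT})$.

**Case 2: the term $\min\{n,K\}S$.** Use one context and $m=\min\{n,K\}$ arms, and give all other arms reward zero. Redraw the good arm in each of $S$ segments of length $\lfloor T/S\rfloor\ge m$. Only $m$ functions are needed, and the regret is $\Omega(\sqrt{mST})$.

**Case 3: the term $K\min\{S,n\sqrt{SL}\}$.** For $K<4$ this term is covered by Case 2, so assume $K\ge4$. Set
$$h=\lfloor T/S\rfloor,\qquad N=\lfloor2h/K\rfloor,\qquad M=12K^2S.$$
Then $2M+1\le(KS)^5$ and $h\ge6K\log M$.

*A code.* There are $M$ words in $[K]^h$ such that every sequence in $[K]^h$ agrees in more than $N$ places with fewer than $3K^2$ of them.

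To see this, draw the words independently and uniformly. By Chernoff's bound, a fixed sequence agrees with one word in more than $N$ places with probability at most $\exp(-h/(3K))$. The probability that the property fails is thus at most
$$K^h\big(M\exp(-h/(3K))\big)^{3K^2}\le\exp(h\log K-hK/2)<1.$$
Fix such a code.

*The instance.* Let
$$\ell=\min\{S,\lfloor L/(5\log(KS))\rfloor\},\qquad S_0=\lfloor S/\ell\rfloor.$$
Divide time into $\ell$ parts, each made of $S_0$ segments of length $h$. Each part has its own $h$ contexts, which are presented in order in each of its segments.

On the contexts of one part, a function is either flat at $\frac12$ or has the form
$$f(t,a)=\tfrac12+\sigma\beta\,\mathbb 1\{a=\pi(t)\},\qquad t\in[h],$$
for a sign $\sigma$ and a codeword $\pi$. Let $\mathcal F$ contain all combinations of these choices across parts. Then $\log|\mathcal F|\le\ell\log(2M+1)\le L$.

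Let $m=\max\{1,\lfloor(n-1)/2\rfloor\}$, so that $m\ge n/4$. Set
$$v=\min\Big\{\frac1{16},\ \frac m{4\sqrt{S_0}}\Big\},\qquad\beta=\sqrt{\frac v{4N}}\le\frac18.$$
In each part, draw $m$ codewords $\pi_1,\dots,\pi_m$ independently and uniformly. The function labeled $(b,\sigma)$ uses the $b$-th codeword and the sign $\sigma$ in every part.

If $n\ge3$, each segment independently uses the everywhere flat function with probability $\frac12$, and a uniformly random label otherwise. If $n=2$, each segment uses a uniformly random label. In either case at most $n$ functions occur. The parts are independent, so we analyze one part. We may fix the learner's random seed.

*Hiding one codeword.* We use the second-moment method for mixtures (see Ingster and Suslina, 2003). Fix a segment $s$ and condition on its label being $(b,+)$. Also condition on the codewords other than $\pi_b$, and on the positions and labels of the earlier segments that use them.

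Call the remaining earlier segments *free*. Independently, each free segment uses $\pi_b$ with a fair sign with some probability $\rho\le1/m$, and is flat otherwise. Indeed, $\rho=1/(m+1)$ when $n\ge3$, and $\rho=1$ when $n=2$.

We compare three laws of the transcript through segment $s$.

- $P_\pi$ is the law when $\pi_b=\pi$.
- $P_0$ is the law when segment $s$ and all free segments are flat. It does not depend on $\pi$.
- $\widetilde P_\pi$ is like $P_\pi$, except that in those segments the bias applies only to the first $N$ rounds in which the learner agrees with $\pi$.

Let $E_\pi$ be the event that the learner agrees with $\pi$ at most $N$ times in each of the first $s$ segments. Then $P_\pi(E_\pi)=\widetilde P_\pi(E_\pi)$. By the code property, any transcript violates $E_\pi$ for at most $3K^2S=M/4$ codewords. Hence $P_0(E_\pi)$ is at least $\frac34$ on average over $\pi$.

Within one segment, define
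$$\Lambda^\pm=\prod_t\big(1\pm2\beta(2y_t-1)\big),\qquad\Lambda=\tfrac12(\Lambda^++\Lambda^-),$$
where the product runs over the first $N$ agreements, or over all agreements if there are fewer. The likelihood ratio $d\widetilde P_\pi/dP_0$ has a factor $1+\rho(\Lambda-1)$ for each free segment and a factor $\Lambda^+$ for segment $s$.

Under $P_0$, and conditionally on the past, $\Lambda^\pm$ and $\Lambda$ have mean $1$. Pad each product to exactly $N$ factors with fresh fair signs. By conditional Jensen, this can only increase second moments. Therefore
$$\mathbb E_0[(\Lambda^+)^2\mid\text{past}]\le(1+4\beta^2)^N\le\exp(v),$$
$$\mathbb E_0[\Lambda^2\mid\text{past}]\le\tfrac12(1+4\beta^2)^N+\tfrac12(1-4\beta^2)^N\le\cosh v\le1+v^2.$$
Multiplying over the segments gives
$$\chi^2(\widetilde P_\pi\|P_0)\le\exp(S_0\rho^2v^2+v)-1\le\exp(1/8)-1<\tfrac14.$$
The total variation distance is thus at most $\frac14$. It follows that $P_\pi(E_\pi)$ is at least $\frac12$ on average over $\pi$.

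*The regret.* On $E_\pi$, the regret in segment $s$ is at least $\beta(h-N)\ge\beta h/2$. Each segment has a label with sign $+$ with probability at least $\frac14$, and regret is nonnegative in every segment. There are $\ell S_0\ge S/2$ segments. Since $\beta^2\ge vK/(8h)$ and $h\ge T/(2S)$, the expected regret is at least
$$\frac{S\beta h}{32}\ge\frac{\sqrt{vKST}}{128}.$$
Finally,
$$vS\ge\tfrac1{16}\min\{S,n\sqrt{S\ell}\}\ge\frac{\min\{S,n\sqrt{SL}\}}{16\sqrt{10\log(KS)}}.$$
This proves the bound for the third term. Choosing the instance for the largest of the three terms proves the theorem. ∎
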